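# A Pairwise Merging Proof for Pipelined Filter Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parallel pipelined filter ordering, tuples are routed through $n$ independent filters, each with a selectivity in $(0,1)$ and a rate limit. Condon, Deshpande, Hellerstein and Wu proved that a routing of maximum throughput, using at most $n$ orderings, can be found in $O(n^2)$ time. We give a short, self-contained proof. If two neighboring filters can be saturated together, we merge them. If no two can, a single ordering is optimal. Undoing a merge adds at most one ordering. One induction gives feasibility, optimality, sparsity and the formula for the optimal value. The same lemmas quickly verify the original algorithm, and the same method solves the multiplicative regret problem with at most $n$ orderings.

## 1 Introduction

A conjunctive selection query passes each tuple through a sequence of filters and discards it at the first filter that it fails. The order of the filters does not affect the answer, but it determines how much work each filter does. Condon, Deshpande, Hellerstein and Wu [3] studied two problems in which it pays to use several orders.

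• **Problem 1: Maximum throughput.** Each filter runs on its own operator $O_i$. The operator passes a tuple with probability $p_i\in(0,1)$, independently of the other operators, and it can receive at most $r_i\ge 0$ tuples per unit time in expectation. We want to process as many tuples per unit time as possible.

The main result of [3] (Theorem 3.1 there, with the accompanying bounds on time and output size) is an $O(n^2)$ algorithm that finds an optimal routing using at most $n$ orderings. Such a routing is called *sparse*. That algorithm pushes flow in stages and tracks residual capacities until one of two stopping conditions holds. Its analysis shows that the saturated operators form a common suffix of all the routes used.

We prove the result without residual capacities, stopping conditions or the suffix property, and without any polyhedral theory. The only computation in the inductive step is the solution of two linear equations. The theorem in [3] is worded as the correctness of a particular algorithm, so we also derive that exact statement from our lemmas.

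• **Problem 2: Multiplicative regret.** Each filter has a positive cost, and an adversary secretly selects the one filter that rejects a tuple. We want a random ordering that minimizes the worst expected ratio of the cost paid to the cost of the rejecting filter. The algorithm for this problem in [3] is based on a second flow technique and uses $O(n^2)$ orderings. Our argument carries over directly and gives at most $n$ orderings in $O(n^2)$ time.

Running times count arithmetic operations and comparisons at unit cost. Section 2 discusses earlier proofs and the ideas we take from them. Section 3.1 contains the whole proof for Problem 1. Section 3.2 gives a linear-time variant for sorted input, and Section 3.3 verifies the original algorithm. Section 4 treats Problem 2.

## 2 Related work

Kodialam [10] first solved the max-throughput problem, in $O(n^3\log n)$ time, using polymatroids and a constructive form of Carathéodory's theorem. Condon et al. [3] gave two $O(n^2)$ flow algorithms, the first of which is sparse. Deshpande and Hellerstein [4] extended this work to tree-structured precedence constraints. Hellerstein, Özkan and Sellie [8] extended the second algorithm to conservative $k$-of-$n$ testing, again using residual capacities and saturated suffixes. For the present problem, they obtain an implicit optimal routing in $O(n\log n)$ time.

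The shortest alternative derivation we know is by Hellerstein and Lidbetter [7]. They treat both problems as games on the base of a polymatroid or contrapolymatroid, and give a concise optimality proof for a point defined by Fujishige [6]. Their result is much more general than ours. To interpret the point as a routing, one needs Edmonds' description of the vertices of the base [5]. To list at most $n$ routes, one also needs a decomposition algorithm. The induction below does the work of all three steps.

For the scheduling polytope, which underlies Problem 2, Hoeksma, Manthey and Uetz [9] give an $O(n^2)$ decomposition algorithm based on zonotopes. Sparse solutions to Problem 2 can therefore already be computed from [7, 9], and our contribution there is the elementary proof.

Several of our ingredients are known.

- The upper bound in Lemma 3.1 is from [3]. Its interpretation as a count of eliminated tuples appears in [3, 8].
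- Merging operators also comes from [3]. The first algorithm there pushes flow until two residual capacities satisfy $p_ir_i=r_{i+1}$, and the second until they satisfy $r_i=r_{i+1}$. Our observation is that there is no need to wait for either equality: any two neighbors that can be saturated together can be merged at once.
- Choosing the order of two branches by a biased coin is familiar from search games on trees [1, 11]. Identity (5) below has the same form as Lidbetter's recursion [11] for the value of a search and rescue game. In those games the tree is part of the input.
- Filling a quota while dividing at most one item is the device behind McNaughton's rule [12], and a related construction appears in [3, Section 3.5]. The stack scan in Section 3.2 follows the pattern of the pool-adjacent-violators algorithm [2].

None of these results is assumed in our proofs.

## 3 The max-throughput problem

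An *instance* consists of operators $O_1,\dots,O_n$ with selectivities $p_k\in(0,1)$ and rate limits $r_k\ge0$. For a permutation $\pi$ of the operators, let $g(\pi,k)$ be the product of the selectivities of the operators that precede $O_k$. This is the probability that a tuple sent along $\pi$ reaches $O_k$. Empty products equal 1. We write $\pi^*=(n,n-1,\dots,1)$.

**Max-throughput LP:** Maximize $\sum_\pi f_\pi$ subject to $f_\pi\ge0$ for all $\pi$, and

$$\ell_k:=\sum_\pi f_\pi\, g(\pi,k)\le r_k\qquad(1\le k\le n).$$

We call $f$ a *routing*, $\sum_\pi f_\pi$ its *throughput*, and $\ell_k$ the *load* on $O_k$. The *routes* of $f$ are the permutations with $f_\pi>0$.

An instance is *ordered* if $p_kr_k\le r_{k+1}$ for all $k<n$. This is the precondition of the first algorithm of [3]. Any instance becomes ordered when it is sorted so that $r_1\le\dots\le r_n$.

The *bounds* of an instance are the numbers

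$$F_q=\frac{1}{D_q}\sum_{k\le q}(1-p_k)r_k,\qquad\text{where } D_q=\Big(\prod_{k>q}p_k\Big)\Big(1-\prod_{k\le q}p_k\Big),\quad 1\le q\le n. \tag{1}$$

### 3.1 Algorithm to calculate an optimal routing

#### 3.1.1 Introduction to the algorithm

A saturated operator $O_k$ reduces a flow of $r_k$ to a flow of $p_kr_k$, so we picture it as the interval $[p_kr_k,\,r_k]$. We say that neighbors $O_i$ and $O_j$, where $j=i+1$, *overlap* if their intervals intersect, that is, if $p_ir_i\le r_j$ and $p_jr_j\le r_i$. In that case the numbers

$$a=\frac{r_i-p_jr_j}{1-p_ip_j},\qquad b=\frac{r_j-p_ir_i}{1-p_ip_j} \tag{2}$$

are non-negative, and they solve

$$a+p_jb=r_i,\qquad p_ia+b=r_j. \tag{3}$$

Thus sending $a$ units through the pair in the order $(i,j)$, and $b$ units in the order $(j,i)$, saturates both operators. To *merge* the pair is to put in its place a single operator $M$ with

$$\text{rate limit } r=a+b\qquad\text{and}\qquad\text{selectivity } p=p_ip_j.$$

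The algorithm merges until no neighbors overlap. It then sends flow along one route, and finally undoes the merges.

#### 3.1.2 Example

Take the instance $(r_1,r_2,r_3)=(1,2,3)$, $(p_1,p_2,p_3)=(\frac12,\frac14,\frac12)$ from [3]. Merging $O_1$ and $O_2$ gives $a=\frac47$ and $b=\frac{12}7$, so $M$ has rate limit $\frac{16}7$ and selectivity $\frac18$. Now $M$ overlaps $O_3$, and (2) assigns $\frac{88}{105}$ units to $(M,3)$ and $\frac{304}{105}$ units to $(3,M)$.

Of the flow that reaches $M$, exactly $\frac47=\frac{60}{105}$ should use the order $(1,2)$. We take this amount from the first route, and all the other flow uses $(2,1)$. The result is

$$f_{1,2,3}=\tfrac{60}{105},\qquad f_{2,1,3}=\tfrac{28}{105},\qquad f_{3,2,1}=\tfrac{304}{105},$$

with throughput $\frac{56}{15}=F_3$.

#### 3.1.3 Algorithm description

**Algorithm MergeAndSplit.** The input is an ordered instance.

1. If no two neighbors overlap, send $F_1=r_1/(p_2\cdots p_n)$ units along $\pi^*$ and return.
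2. *Merge.* Otherwise, merge any overlapping neighbors $O_i,O_j$ into $M$, and solve the smaller instance recursively. Write the resulting load on $M$ as $t(a+b)$, with $0\le t\le1$.
3. *Split.* Go through the routes one at a time, replacing $M$ by $(i,j)$, until the flow treated so far contributes exactly $ta$ to the load on $M$. If the last of these routes would exceed that quota, treat only the required part of its flow. In all the remaining flow, replace $M$ by $(j,i)$. Return the result.

#### 3.1.4 Correctness

**Lemma 3.1** *Every feasible routing has throughput at most $F_q$, for each $q$.*

*Proof.* With probability $D_q$, a tuple satisfies filters $q+1,\dots,n$ but fails at least one of filters $1,\dots,q$. Whatever its route, such a tuple is eliminated by one of $O_1,\dots,O_q$. Hence, for every $\pi$,

$$D_q\le\sum_{k\le q}(1-p_k)\,g(\pi,k). \tag{4}$$

Multiply by $f_\pi$, sum over $\pi$, and use $\ell_k\le r_k$. □

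**Lemma 3.2** *Merging overlapping neighbors $O_i,O_j$ of an ordered instance gives an ordered instance whose bounds are the numbers $F_q$ with $q\ne i$.*

*Proof.* By (3), $r\ge r_i$ and $pr\le p_j(p_ia+b)=p_jr_j$. So $p_{i-1}r_{i-1}\le r$ if $i>1$, and $pr\le r_{j+1}$ if $j<n$. The new instance is therefore ordered. Also by (3),

$$(1-p_i)r_i+(1-p_j)r_j=(1-p_ip_j)(a+b)=(1-p)r. \tag{5}$$

For $q\neq i$, the first $q$ operators include both of $O_i,O_j$ or neither. By (5) and $p=p_ip_j$, merging them changes neither the sum nor the products in (1). □

**Lemma 3.3** *Step 3 turns any feasible routing of the merged instance into a feasible routing of the original instance, with the same throughput and at most one more route.*

*Proof.* Feasibility gives $t\le 1$, and the quota can be met because $0\le ta\le t(a+b)$. The total flow is unchanged, and at most one route is divided. In either order the pair has the same selectivity as $M$, so the loads on the other operators are unchanged. The pair receives $ta$ units in the order $(i,j)$ and $tb$ units in the order $(j,i)$. By (3), its loads are $tr_i\le r_i$ and $tr_j\le r_j$. □

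**Theorem 3.1** *On every ordered instance, and hence on every instance after sorting, MergeAndSplit finds an optimal solution of the max-throughput LP in $O(n^2)$ time. The solution has at most $n$ routes, and its throughput is $\min_qF_q$.*

*Proof.* We show by induction on $n$ that the output is feasible, has at most $n$ routes, and has throughput $F_q$ for some $q$. Lemma 3.1 then shows that it is optimal and that this $F_q$ is the smallest bound.

Suppose that no neighbors overlap, as is the case when $n=1$. Since the instance is ordered, $r_k<p_{k+1}r_{k+1}$ for all $k<n$. Step 1 gives $\ell_1=r_1$, and $\ell_k\le r_k$ implies $\ell_{k+1}=\ell_k/p_{k+1}<r_{k+1}$. So the routing is feasible, and its throughput is $F_1$.

Otherwise, by Lemma 3.2 and induction, the recursive call returns a feasible routing with at most $n-1$ routes whose throughput is one of the $F_q$. Lemma 3.3 completes the induction.

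For the running time, give the original and merged operators permanent names in $\{1,\dots,2n-1\}$. Store each route as an array, indexed by name, that holds each operator's predecessor, successor and value of $g$. Replacing $M$ in a route takes constant time, because no other operator's value of $g$ changes. Finding an overlapping pair, computing the load on $M$, and copying the one divided route each take $O(n)$ time, as does Step 1. There are at most $n$ calls. □

### 3.2 Computing the value and an implicit routing in linear time

**Corollary 3.1** *Given an ordered instance, one can compute in $O(n)$ time the maximum throughput and an implicit optimal routing, from which a route can be sampled in $O(n)$ time. This routing need not be sparse.*

*Proof.* Running sums and products give all the $F_q$ in linear time.

For the routing, push $O_1,\dots,O_n$ onto a stack in turn. After each push, merge the top two operators for as long as they overlap. There are fewer than $n$ merges, and no neighbors overlap at the end. Record the merges as a binary forest.

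Send each tuple through the roots as in Step 1. Inside each merged operator, independently use the order $(i,j)$ with probability $a/(a+b)$, and $(j,i)$ otherwise. (If $a+b=0$, use either order.) This also divides a load of $t(a+b)$ into $ta$ and $tb$, so the loads and the throughput are the same as under Step 3. □

### 3.3 Correctness of the algorithm of Condon et al.

This section is not needed for Theorem 3.1. It proves the theorem of [3] in its original wording.

Algorithm 1 of [3], *SolveMaxThroughput1*, takes an ordered instance and acts as follows. Put $r'_k=r_k-s\,g(\pi^*,k)$, and take the largest $s\ge0$ for which

$$r'_k\ge0\quad(k\le n)\qquad\text{and}\qquad p_kr'_k\le r'_{k+1}\quad(k<n).$$

The algorithm sends $s$ units along $\pi^*$ and chooses an index $x$ at which one of these inequalities is tight.

- If $x<n$ and $p_xr'_x=r'_{x+1}$, it replaces $O_x,O_{x+1}$ by one operator with rate limit $r'_x$ and selectivity $p_xp_{x+1}$. It recurses, with rate limits $r'_k$ for the other operators. It expands the new operator as $(x,x+1)$ in each route returned, and adds this flow to its output.
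- Otherwise $r'_x=0$, and it adds no further flow.

**Theorem 3.2** ([3, Theorem 3.1]) *On every ordered instance, SolveMaxThroughput1 returns an optimal solution of the max-throughput LP.*

*Proof.* By Lemma 3.1 it suffices to show, by induction on $n$, that the output is feasible and attains a bound. The residual instance, with rate limits $r'_k$, is ordered by the choice of $s$. Its bounds are $F_q-s$, because $\pi^*$ visits $O_1,\dots,O_q$ last and so gives equality in (4). We therefore need only show that the added flow is feasible for the residual instance and attains one of its bounds.

In the first case, $O_x$ and $O_{x+1}$ overlap in the residual instance, with $a=r'_x$ and $b=0$. The algorithm performs exactly our merge and split, so Lemmas 3.2 and 3.3 and the induction hypothesis apply. In the second case, $r'_x=0$ forces $r'_1=0$, since the residual instance is ordered. The zero flow then attains its first bound. □

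## 4 The game theoretic multiplicative regret problem

Let $c_1,\dots,c_n>0$ be the costs of the operators. Let $h(\pi,k)$ be the total cost of the operators in $\pi$ up to and including $O_k$. The problem is to find a distribution on permutations that minimizes the *regret*

$$\max_k\ \mathbb E[h(\pi,k)]/c_k.$$

Put $U_q=\sum_{1\le k\le l\le q}c_kc_l$. We give each operator a target $d_k$ for $\mathbb E[h(\pi,k)]$, and repeat the argument of Section 3.1 with the intervals $[d_k-c_k,\,d_k]$.

**Lemma 4.1** *Suppose that the real numbers $d_1,\dots,d_n$ satisfy*

*(i) $d_k-c_k\le d_{k+1}$ for all $k<n$, and*

*(ii) $\sum_{k\le q}c_kd_k\ge U_q$ for all $q\le n$.*

*Then one can find, in $O(n^2)$ time, a distribution on at most $n$ permutations such that $\mathbb E[h(\pi,k)]\le d_k$ for all $k$.*

*Proof.* We use induction on $n$. Suppose first that $d_k+c_{k+1}\le d_{k+1}$ for all $k<n$. Since $d_1\ge c_1$ by (ii), we get $d_k\ge c_1+\dots+c_k$ for all $k$. So the single permutation $(1,\dots,n)$ suffices.

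Otherwise, by (i), some neighbors $i$ and $j=i+1$ satisfy $-c_i\le d_j-d_i<c_j$. Then $\lambda=(d_j-d_i+c_i)/(c_i+c_j)$ lies in $[0,1]$. Replace the pair by an operator $M$ with cost $c=c_i+c_j$ and target

$$d=d_i+\lambda c_j=d_j+(1-\lambda)c_i.$$

Condition (i) is preserved, because $d\ge d_i$ and $d-c\le d_j-c_j$. For (ii), note that $cd=c_id_i+c_jd_j+c_ic_j$. Hence both sides of (ii) increase by $c_ic_j$ for a prefix that contains the pair, and neither side changes for a prefix that precedes it.

By induction, the merged instance has a suitable distribution on at most $n-1$ permutations. Replace $M$ by $(i,j)$ on probability mass $\lambda$, dividing the mass of at most one permutation, and by $(j,i)$ on the rest. The other operators are unaffected, and

$$\mathbb E[h(\pi,i)]\le d-\lambda c_j=d_i,\qquad \mathbb E[h(\pi,j)]\le d-(1-\lambda)c_i=d_j.$$

With permutations stored as in the proof of Theorem 3.1, each of the at most $n$ calls takes $O(n)$ time. □

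**Theorem 4.1** *For costs $0<c_1\le\dots\le c_n$, an optimal distribution supported on at most $n$ permutations can be found in $O(n^2)$ time. Its regret is*

$$v=\max_q\frac{U_q}{\sum_{k\le q}c_k^2}.$$

The formula for $v$ is Equation (22) of [3].

*Proof.* Every permutation satisfies $\sum_{k\le q}c_kh(\pi,k)\ge U_q$. Indeed, the left side contains $c_k^2$ for each $k\le q$, and it contains $c_kc_l$ for each $k<l\le q$, whichever of the two comes first. Taking expectations, a distribution with regret $w$ satisfies $w\sum_{k\le q}c_k^2\ge U_q$ for all $q$. Thus $w\ge v$.

Conversely, the targets $d_k=vc_k$ satisfy (i) because the costs are sorted, and they satisfy (ii) by the definition of $v$. Lemma 4.1 gives a distribution with regret at most $v$. □
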